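# NEAR-OPTIMALITY OF APPROXIMATE GRADIENT PROJECTION FOR CONVEX STOPPING TESTS IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sequential optimality condition, such as Multiobjective Approximate Gradient Projection (MAGP), gives a stopping test: the gradient of the Lagrangian must have norm at most $\varepsilon$ for some multiplier in a set that depends on the constraint values. We consider all tests whose tolerated constraint values and multiplier sets are convex and which allow zero constraint multipliers. The problems need not be convex or satisfy a constraint qualification. They have a feasible starting point, Lipschitz derivatives of order $s$, and objectives that can decrease by at most $\Delta$.

We prove that one gradient projection method is nearly optimal for every such test. Suppose that some algorithm, even a randomized one, meets the test within $N$ evaluations, in every dimension, when the possible decrease is $\Delta+\kappa$. Then, for $\varepsilon$ below a threshold independent of the test, the method meets a $2\kappa$-relaxation of the test within $O(N\Delta/\kappa)$ evaluations. Up to losses of the same kind, the optimal cost is $\mathfrak m^{1/s}\varepsilon^{-(s+1)/s}$, where $\mathfrak m$ is defined by a path problem in the space of function values.

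## 1 INTRODUCTION

Our subject is the problem

$$\text{Minimize } F(x)\ \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1}$$

where $F=(f_1,\dots,f_r):\mathbb R^n\to\mathbb R^r$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. We write $q=m+p\ge1$, $c=(h,g)$ and $\Phi=(F,c)$. A point is feasible when $c(x)\in K=\{0\}^m\times(-\infty,0]^p$.

In [10] Martínez and Svaiter define the Approximate Gradient Projection (AGP) condition for $r=1$. In [12] Ramos, Sánchez and Schuverdt extend it to (1) and prove that local weak Pareto points satisfy it without a constraint qualification. Their motivation is its use as a stopping test, particularly for inexact restoration. Other tests come from the approximate Karush-Kuhn-Tucker (AKKT) condition [1] and its complementary versions [3, 11]. It is then natural to ask what a given test costs, and whether different tests call for different algorithms.

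The published bounds that we know treat one test and one algorithm at a time. For unscaled approximate KKT conditions, a two-phase method with high-order models is analyzed in [4], and a quadratic penalty method in [9]. In [7] a generalized stationary point is reached from a feasible point in $O(\varepsilon^{-3})$ iterations. Without constraints, the optimal order is $\varepsilon^{-(s+1)/s}$ [5, 6].

Here we treat all convex tests (Definition 1) at once, from a feasible starting point and for small $\varepsilon$. Up to a relaxation of size $\kappa$ and a factor of order $\Delta/\kappa$, we show that a single method is optimal for each test (Theorem 2), and we determine the optimal cost (Theorem 3). The main idea is that a failed run of the method can be turned into a problem that is hard for every algorithm. We count evaluations, not arithmetic operations, and the lower bounds use large dimensions. Tests with nonconvex multiplier sets, or with a tolerance scaled by the multipliers, are not covered.

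Let $\Theta$ be the unit simplex of $\mathbb R^r$, with vertices $e_1,\dots,e_r$. Put $\mathbf 1=(1,\dots,1)\in\mathbb R^r$ and $\bar e=(\mathbf 1,0)\in\mathbb R^{r+q}$. A *multiplier* is a vector $\xi=(\theta,\nu)\in\Theta\times\mathbb R^q$. Thus $\xi^T\bar e=1$, $\|\xi\|_1=1+\|\nu\|_1$, and $\Phi'(x)^T\xi$ is the gradient of the Lagrangian. Norms without a subscript are Euclidean norms or the associated operator norms.

For an integer $s\ge1$ and $L,\Delta>0$, the class $\mathcal P_s(L,\Delta)$ consists of the problems (1), in any dimension, with a given feasible point $x^0$, such that

- every component of $\Phi$ has an $L$-Lipschitz derivative of order $s$;
- $F(x)\ge F(x^0)-\Delta\mathbf 1$ for all $x$.

We normalize $F(x^0)=0$. An *evaluation* returns $\Phi$ and its derivatives up to order $s$ at one point. We abbreviate

$$E(M)=(LM)^{1/s}\varepsilon^{-(s+1)/s}.$$

The letter $C$ denotes positive constants that depend only on $s$, $r$ and $q$.

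We will need the hard function of Carmon, Duchi, Hinder and Sidford. Let $\varphi_1(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\varphi_1(t)=0$ otherwise. Let $\varphi_2(t)=\int_{-\infty}^t\exp((1-\tau^2)/2)\,d\tau$ and

$$H_J(z)=-\varphi_2(z_1)+\sum_{i=2}^J\big[\varphi_1(-z_{i-1})\varphi_2(-z_i)-\varphi_1(z_{i-1})\varphi_2(z_i)\big].$$

**Theorem 1** *[6, Lemmas 1–3 and Theorem 2]*

1. *$H_J$ is $C^\infty$, $|H_J|\le12J$, and its derivative of order $s+1$ is bounded by a constant $\ell_s$ independent of $J$.*
2. *If $|z_J|<1$, then $\|\nabla H_J(z)\|>1$.*
3. *Consider the functions $f$, in all dimensions, with $L$-Lipschitz derivative of order $s$ and $f(0)-\inf f\le\Delta$. A randomized algorithm needs, in the worst case, at least $C^{-1}\Delta E(1)$ evaluations to find with probability $1/2$ a point where $\|\nabla f\|\le\varepsilon$.*

Two more properties can be read from the formula. First, $z^T\nabla H_J(z)$ and each derivative of $H_J$ are bounded on $\mathbb R^J$. Second, if $|z_j|<1/2$ for all $j\ge i$, then $H_J$ coincides near $z$ with $H_i(z_1,\dots,z_i)$.

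## 2 APPROXIMATE GRADIENT PROJECTION FOR CONVEX STOPPING TESTS

This section defines the tests and the method, and describes what a failed run produces.

**Definition 1** *A convex stopping test is a pair $T=(U,A)$. Here $U\ne\mathbb R^q$ is a closed convex set containing $K$, and for each $u\in U$ the set $A(u)$ is convex, with*

$$\Theta\times\{0\}\subset A(u)\subset\Theta\times\mathbb R^q.$$

*A point $x$ passes $T$, with tolerance $\varepsilon>0$, if $c(x)\in U$ and $\|\Phi'(x)^T\xi\|\le\varepsilon$ for some $\xi\in A(c(x))$.*

*The cost $N(T,\Delta)$ is the least $N$ for which some algorithm, possibly randomized, has the following property. On each problem of $\mathcal P_s(L,\Delta)$, with probability at least $1/2$, one of its first $N$ evaluation points passes $T$. If there is no such $N$, the cost is infinite.*

No regularity of $u\mapsto A(u)$ is assumed, and $T$ may depend on $\varepsilon$. Taking $F=f\mathbf 1$ and $c=0$ in Theorem 1, we get for every test

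$$N(T,\Delta)\ge C^{-1}\Delta E(1). \tag{2}$$

As an example, let $\delta_j(u)=|u_j|$ for $j\le m$ and $\delta_j(u)=(u_j)_+$ for $j>m$, and take

$$U=\{u:\max_j\delta_j(u)\le\varepsilon\},\qquad A(u)=\{(\theta,\nu):\ \nu_j\ge0,\ \nu_j(-u_j)_+\le\varepsilon\ \text{ for } j>m\}. \tag{3}$$

This is the multiplier form of MAGP (see [2] for $r=1$). Indeed, let $d=d(x,-\infty)$ be the projected gradient of [12] with weights $\theta$. At a passing point,

$$\|d\|^2\le-\theta^TF'(x)d\le\varepsilon\|d\|+p\varepsilon.$$

Conversely, the multipliers of the projection problem satisfy $\Phi'(x)^T\xi=-d$ and $\sum_{j>m}\nu_j(-c_j(x))_+\le\|F'(x)^T\theta\|\,\|d\|$. So the MAGP$(-\infty)$ points are the limits of passing points as $\varepsilon\to0$. The AKKT test of [1] and the complementary test of [3] also satisfy Definition 1.

Next we allow small relative errors in the multipliers, and errors in the constraint values that change the Lagrangian little. We fix a parameter $\omega\in[0,1/q]$.

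**Definition 2** *Let $\kappa>0$, $M\ge1$ and $u\in U$. The set $A_\kappa^M(u)$ is the closed convex hull of the vectors $(\theta,\hat\nu)$ for which there are $u'\in U$ and $(\theta,\nu)\in A(u')$ with $1+\|\nu\|_1\le M$ and*

$$(\omega+|\nu_j|)\,|u_j-u_j'|\le\kappa,\qquad|\hat\nu_j-\nu_j|\le\kappa(\omega+|\nu_j|),\qquad j=1,\dots,q. \tag{4}$$

*The $\kappa$-relaxation of $T$ is the convex stopping test $T_\kappa=(U,A_\kappa)$, where $A_\kappa(u)=\bigcup_MA_\kappa^M(u)$.*

Neither $U$ nor $\varepsilon$ is changed. The following facts indicate the size of the relaxation.

- If $\omega=0$ and $\kappa\le1$, the conditions $\nu_j\ge0$ are preserved. A bound $\eta$ on $|\nu_ju_j|$ or on $\nu_j(-u_j)_+$ becomes $(1+\kappa)(\eta+\kappa)$.
- A positive $\omega$ adds at most $\kappa\omega$ to the error in each $\nu_j$.
- If $\omega>0$ and $A$ is bounded with closed graph, then $A_\kappa(u)$ decreases to $A(u)$ as $\kappa\downarrow0$, by upper semicontinuity and convexity.

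In what follows $0<\kappa\le\min\{1,\Delta\}$. Then

$$\|\xi\|_1\le2M\quad\text{for all }\xi\in A_\kappa^M(u). \tag{5}$$

The cost of a test will be expressed through paths in the space of values of $\Phi$. We write the points of this space as $y=(z,u)\in\mathbb R^r\times\mathbb R^q$.

**Definition 3** *An escape path of $T$ with parameters $(M,\alpha,\Delta)$ is a polygonal path with the following properties.*

1. *It starts in $\{0\}\times K$, the components of $z$ are nonincreasing along it, and it ends at a point with $u\notin U$ and $z\ge-\Delta\mathbf 1$.*
2. *If $w$ is the vector of an edge and $(z,u)$ is a point of that edge, then $\xi^Tw\le0$ whenever $u'\in U$, $\|u'-u\|_\infty\le\alpha$, $\xi\in A(u')$ and $\|\xi\|_1\le M$.*

*The index $\mathfrak m(T,\Delta)\in[1,\infty]$ is the supremum of the $M\ge1$ for which there is an escape path with parameters $(M,0,\Delta)$.*

For $M=1$ such a path exists, with $z=0$. For $r=1$ this is a shortest path problem from $K$ to the complement of $U$, in which length is measured by the support function of the admissible $\nu$ with $\|\nu\|_1\le M-1$.

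The method applies gradient projection steps to the regularized Taylor models of [5].

**Algorithm 1** Set $M=1$.

*Step 1.* Set $x=x^0$.

*Step 2.* Let $P(v)$ be the Taylor polynomial of degree $s$ of $v\mapsto\Phi(x+v)$. Set $Q(v)=P(v)+3LM\|v\|^{s+1}\bar e$ and $v=0$.

*Step 3.* Write $Q(v)=(z,u)$. If $u\notin U$, double $M$ and go to Step 1. Otherwise let $-d$ be the element of least norm of $Q'(v)^TA_\kappa^M(u)$. If $\|d\|\le\varepsilon/2$, go to Step 4. If not, take the largest $t\in\{1,1/2,1/4,\dots\}$ such that

$$\xi^T(Q(v+td)-Q(v))\le-\tfrac t2\|d\|^2\ \text{ for all }\xi\in A_\kappa^M(u),\qquad Q_1(v)-Q_1(v+td)\le\kappa^2/8.$$

Replace $v$ by $v+td$ and repeat Step 3.

*Step 4.* Replace $x$ by $x+v$ and evaluate at $x$. If $c(x)\notin U$, double $M$ and go to Step 1. If $\|\Phi'(x)^T\xi\|\le\varepsilon$ for some $\xi\in A_{2\kappa}^M(c(x))$, stop. Otherwise go to Step 2.

Step 3 uses no evaluations. Its direction, taken without truncation or relaxation, generalizes two known ones. For $A(u)=\Theta\times\{0\}$ it is the steepest descent direction of [8]. If the only restrictions are that inequality multipliers be nonnegative and vanish when $u_j<0$, it is the MAGP direction with $\gamma=0$ of [12], for the model and the best weights.

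A *run* is the part of the execution with one value of $M$. It *fails* if it ends by doubling $M$.

**Definition 4** *An $M$-chain is a sequence $y^i=(z^i,u^i)$, $i=0,\dots,k$, such that $y^0\in\{0\}\times K$, $u^k\notin U$, $z^k\ge-\Delta\mathbf 1$ and, for $i<k$,*

$$u^i\in U,\qquad z_1^i-z_1^{i+1}\le\kappa^2/8,\qquad\xi^T(y^{i+1}-y^i)\le0\ \text{ for all }\xi\in A_\kappa^M(u^i). \tag{6}$$

**Lemma 1** *Suppose that $\kappa E(1)\ge1$. On a problem of $\mathcal P_s(L,\Delta)$, the run with bound $M$ ends after at most $C\Delta E(M)$ evaluations. If it fails, an $M$-chain exists. Otherwise it returns a point $x$ that passes $T_{2\kappa}$ and satisfies $F(x)\le F(x^0)$.*

*Proof.* Each component of $\Phi(x+v)-P(v)$ is bounded by $L\|v\|^{s+1}$, and its gradient by $L\|v\|^s$. Hence every multiplier with $\|\xi\|_1\le2M$ satisfies

$$\xi^T(\Phi(x+v)-Q(v))\le-LM\|v\|^{s+1},\qquad\|(\Phi'(x+v)-Q'(v))^T\xi\|\le(3s+5)LM\|v\|^s. \tag{7}$$

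In particular, $Q_l(v)\ge-\Delta+LM\|v\|^{s+1}$ for $l\le r$.

The least norm property gives $\xi^TQ'(v)d\le-\|d\|^2$ for all $\xi\in A_\kappa^M(u)$. By (5), the step size $t$ is therefore well defined. Since $(e_l,0)\in A_\kappa^M(u)$, each step reduces $Q_1,\dots,Q_r$ by at least $t\varepsilon^2/8$. Thus $v$ and $d$ remain bounded during Step 3. As $Q'$ is locally Lipschitz, $t$ stays away from zero, so Step 3 is repeated only finitely many times for each model. When Step 4 is reached, (7) gives

$$F(x+v)\le F(x)-LM\|v\|^{s+1}\mathbf 1. \tag{8}$$

Let $\rho=(\varepsilon/((6s+10)LM))^{1/s}$. Then

$$LM\rho^{s+1}=(6s+10)^{-1-1/s}/E(M)\le\kappa.$$

Suppose that $\|v\|\le\rho$ and $c(x+v)\in U$, and let $\xi\in A_\kappa^M(u)$ be a multiplier that produces the last $d$. By (7), $\|\Phi'(x+v)^T\xi\|\le\varepsilon$. Also $\|c(x+v)-u\|_\infty\le\kappa/M$, and $\omega+|\nu_j|\le M$ in (4). It follows that $A_\kappa^M(u)\subset A_{2\kappa}^M(c(x+v))$, and the algorithm stops.

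By (8), every execution of Step 4 that does not end the run therefore reduces $f_1$ by at least $LM\rho^{s+1}$. The run uses at most $2+(6s+10)^{1+1/s}\Delta E(M)$ evaluations. This has the required form, because $\Delta E(M)\ge1$.

Finally, suppose that the run fails. List in order the values $Q(v)$ visited in Step 3. At each execution of Step 4, insert a fine subdivision of the segment from $Q(v)$ to $\Phi(x+v)$. The latter point is the value at $0$ of the next model. All the listed points have $z\ge-\Delta\mathbf 1$. Cut the list at its first point with $u\notin U$. Then (6) holds by the step size rule and, on the inserted segments, by (5) and (7). $\square$

A chain may have arbitrarily many corners. The next lemma replaces it by a path whose number of edges depends neither on $M$ nor on the test. This is the purpose of the relaxation.

**Lemma 2** *If an $M$-chain exists, then $T$ has an escape path with parameters $(M,\kappa/(2M),\Delta)$ and at most $9\Delta/\kappa^2$ edges. If $\omega>0$, its length in the norm $\|\cdot\|_1$ is at most $(r+1)\Delta/(\kappa\omega)$.*

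*Proof.* The set $A_\kappa^M(u^i)$ contains every $(e_l,\hat\nu)$ with $\|\hat\nu\|_\infty\le\kappa\omega$. So (6) gives

$$z_l^i-z_l^{i+1}\ge\kappa\omega\|u^{i+1}-u^i\|_1\ge0,\qquad l=1,\dots,r. \tag{9}$$

Divide the chain into consecutive blocks, closing a block as soon as $z_1$ has decreased by $\kappa^2/8$ in it. The decrease in each block is at most $\kappa^2/4$, and there are at most $1+8\Delta/\kappa^2\le9\Delta/\kappa^2$ blocks. Replace each block by the segment joining its endpoints. Property 1 of Definition 3 and the length bound follow from (9).

To prove property 2, consider a block $y^a,\dots,y^b$ and put

$$w=y^b-y^a,\qquad D=z_1^a-z_1^b\le\kappa^2/4,\qquad\Lambda_j=\sum_{i=a}^{b-1}|u_j^{i+1}-u_j^i|.$$

By (9), $\omega\Lambda_j\le\kappa/4$. Take $u'\in U$ within distance $\kappa/(2M)$ of the segment $[u^a,u^b]$ in the norm $\|\cdot\|_\infty$. Take $\xi=(\theta,\nu)\in A(u')$ with $\|\xi\|_1\le M$. Let $\eta$ be the largest number in $(0,1]$ such that

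$$(\omega+\eta|\nu_j|)\Lambda_j\le\kappa/2\quad\text{for all }j. \tag{10}$$

By convexity, $\xi_\eta=\eta\xi+(1-\eta)(e_1,0)$ belongs to $A(u')$, and $\|\xi_\eta\|_1\le M$. For $a\le i<b$ we have $|u_j^i-u_j'|\le\Lambda_j+\kappa/(2M)$, and so

$$(\omega+\eta|\nu_j|)\,|u_j^i-u_j'|\le\kappa.$$

Hence we obtain an element of $A_\kappa^M(u^i)$ by adding $\kappa(\omega+\eta|\nu_j|)\operatorname{sign}(u_j^{i+1}-u_j^i)$ to the $j$-th constraint component of $\xi_\eta$, for every $j$. Using these elements in (6) and summing over $i$, we get

$$\eta\,\xi^Tw\le(1-\eta)D-\kappa\sum_{j=1}^q(\omega+\eta|\nu_j|)\Lambda_j.$$

If $\eta=1$, the right-hand side is nonpositive. If $\eta<1$, equality holds in (10) for some $j$, and the right-hand side is at most $\kappa^2/4-\kappa^2/2$. In both cases $\xi^Tw\le0$. $\square$

## 3 EVALUATION COMPLEXITY OF CONVEX STOPPING TESTS

We now turn an escape path into a hard problem. Motion along the path rules out the multipliers of norm at most $M$, and small copies of $H_J$ rule out the larger ones. The random rotation at the end of the proof follows [6, 13].

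**Lemma 3** *There is a constant $C_0\ge1$, depending only on $s$, with the following property. Suppose that $T$ has an escape path with parameters $(M,\kappa/(2M),\Delta)$ whose edge vectors $w^i$ satisfy*

$$C_0\,\varepsilon L^{-1/(s+1)}\Big(1+\sum_i\|w^i\|_\infty^{1/(s+1)}\Big)\le\kappa. \tag{11}$$

*Then $N(T,\Delta+\kappa)\ge C^{-1}\kappa E(M)$.*

*Proof.* By (2) we may assume that $M\ge2$. Put $\alpha=\kappa/(2M)$.

We first extend the path at both ends. Let it go from $(0,u^0)$ to $(\bar z,\bar u)$. Choose $\pi$ with $\pi^T\bar u>\sup_{u\in U}\pi^Tu$, and let $u^*=\bar u+\alpha\operatorname{sign}(\pi)$. If $\|u-u^*\|_\infty\le\alpha$, then $\pi^Tu\ge\pi^T\bar u$. Hence

$$\|u-u^*\|_\infty\le\alpha\quad\Longrightarrow\quad u\notin U. \tag{12}$$

Add a last edge that ends at $(\bar z-\frac\kappa2\mathbf 1,u^*)$, and a first edge that starts at $(M\|u^*-u^0\|_\infty\mathbf 1,u^*)$. Both new edges satisfy $\xi^Tw\le0$ for every multiplier with $\|\xi\|_1\le M$.

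Next we parametrize the path smoothly. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Traverse each nonzero edge $w$ with the profile $\chi$, in time

$$\big(8\|\chi^{(s+1)}\|_\infty\|w\|_\infty/L\big)^{1/(s+1)}.$$

This gives a $C^\infty$ curve $\Gamma$ on an interval $[t_-,t_+]$, with $\Gamma(0)=(0,u^0)$ and $\|\Gamma^{(s+1)}\|_\infty\le L/8$. Extend it by constants to $\mathbb R$. With $t_0=(16\|\chi^{(s)}\|_\infty\varepsilon/L)^{1/s}$, define

$$Y(t)=\Gamma(t)-2\varepsilon\,\bar e\int_0^t\chi\Big(1+\frac{t'-t_-}{t_0}\Big)\chi\Big(1+\frac{t_+-t'}{t_0}\Big)\,dt'.$$

The curve $Y$ is constant on each side of $[t_--t_0,t_++t_0]$, and $\|Y^{(s+1)}\|_\infty\le L/4$. On $[t_-,t_+]$ we have $Y'=\Gamma'-2\varepsilon\bar e$.

By (11), $\varepsilon L^{-1/(s+1)}\le1$, so $\varepsilon(\varepsilon/L)^{1/s}\le\varepsilon L^{-1/(s+1)}$. The added last edge has $\|w\|_\infty\le1$. Therefore (11), with $C_0$ large enough, gives $2\varepsilon(t_++t_0)\le\kappa/2$. The first $r$ components of $Y$ are then at least $-\Delta-\kappa$ everywhere.

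Now we define the problem. Put

$$\sigma=\frac{4\sqrt q\,\varepsilon}M,\qquad\tau=\Big(\frac{4\ell_s\sigma}L\Big)^{1/s},\qquad J=\Big\lfloor\frac\alpha{24\sigma\tau}\Big\rfloor.$$

Since $J+1\ge C^{-1}\kappa E(M)$, it suffices to prove that $N(T,\Delta+\kappa)>J$. We may assume that $J\ge1$.

For $R$ and $n$ to be chosen, let $x^0=(R,0,\dots,0)\in\mathbb R^n$. Let $b_{ji}$, for $j\le q$ and $i\le J$, be orthonormal vectors orthogonal to $x^0$. Define

$$\psi_j(x)=\sigma\tau\big[H_J(b_{j1}^Tx/\tau,\dots,b_{jJ}^Tx/\tau)-H_J(0)\big],$$

$$\Phi(x)=Y(\|x\|-R)+\chi(5-2\|x\|/R)\,\big(0,\psi_1(x),\dots,\psi_q(x)\big).$$

By Theorem 1, $|\psi_j|\le\alpha$, and the derivative of order $s+1$ of $\psi_j$ is bounded by $L/4$.

Take $R\ge2(|t_-|+t_++t_0)$, so that $\Phi$ is $C^\infty$. On $\|x\|\ge R/2$, the derivatives of $\|x\|$ of orders $2,\dots,s+1$ are $O(1/R)$. So are the derivatives of the cutoff factor of orders $1,\dots,s+1$. These bounds, and those on the derivatives of $Y$ and $\psi_j$, do not depend on $n$ or on the $b_{ji}$. For large $R$, the derivative of order $s+1$ of each component of $\Phi$ is thus bounded by $L$. Since $\Phi(x^0)=(0,u^0)$, the problem belongs to $\mathcal P_s(L,\Delta+\kappa)$.

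We claim that, for $R$ large independently of $n$, a point $x$ does not pass $T$ if

$$\|x\|\ge3R\qquad\text{or}\qquad|b_{jJ}^Tx|<\tau\ \text{ for all }j. \tag{13}$$

Let $t=\|x\|-R$. If $t\notin[t_-,t_+]$, then $c(x)\notin U$ by (12). Suppose then that $t\in[t_-,t_+]$, $c(x)\in U$ and $\xi=(\theta,\nu)\in A(c(x))$. The cutoff factor equals $1$ near $x$, so

$$\Phi'(x)^T\xi=\lambda\frac x{\|x\|}+G,\qquad\lambda=\xi^TY'(t),\qquad G=\sum_{j=1}^q\nu_j\nabla\psi_j(x).$$

The gradients $\nabla\psi_j(x)$ are mutually orthogonal. By (13) and Theorem 1, their norms exceed $\sigma$. Hence $\|G\|\ge\sigma\|\nu\|_1/\sqrt q$. The numbers $x^T\nabla\psi_j(x)$ are bounded independently of $R$ and $n$, and $\|x\|\ge R/2$. For large $R$ we therefore have $|x^TG|\le\|x\|\,\|G\|/2$, and so

$$\|\Phi'(x)^T\xi\|^2\ge\lambda^2+\|G\|^2-|\lambda|\,\|G\|\ge\tfrac34\max\{\lambda^2,\|G\|^2\}.$$

If $\|\xi\|_1\le M$, then $\xi^T\Gamma'(t)\le0$, because $c(x)$ is within distance $\alpha$ of the constraint part of $\Gamma(t)$. In this case $\lambda\le-2\varepsilon$. If $\|\xi\|_1>M$, then $\|\nu\|_1>M/2$ and $\|G\|\ge2\varepsilon$. Either way $\|\Phi'(x)^T\xi\|>\varepsilon$, which proves the claim.

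Fix such an $R$ and an algorithm, and draw the orthonormal system $(b_{ji})$ uniformly at random. Consider the modified execution in which, for $i\le J$, the $i$-th evaluation is answered with $H_i$ in place of $H_J$. Its $i$-th point $\tilde x^i$ depends only on the random choices of the algorithm and on the $b_{ji'}$ with $i'<i$.

Given these, each $b_{ji'}$ with $i'\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-1-qJ$. By Chebyshev's inequality,

$$\Pr\big(\|\tilde x^i\|<3R\ \text{ and }\ |b_{ji'}^T\tilde x^i|\ge\tau/2\big)\le\frac{36R^2}{\tau^2(n-1-qJ)}.$$

There are at most $qJ^2$ such events. For large $n$, with probability greater than $1/2$ none of them occurs. In that case the modified answers are the true ones, by the second property stated after Theorem 1, or by the cutoff when $\|\tilde x^i\|\ge3R$. The true execution then also visits $\tilde x^1,\dots,\tilde x^J$, and all these points satisfy (13).

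Consequently, for some choice of $(b_{ji})$, the algorithm finds a passing point in $J$ evaluations with probability less than $1/2$. $\square$

The main result requires $\omega>0$ and

$$\varepsilon\le\frac{\kappa^3(\omega L)^{1/(s+1)}}{C_1\Delta}, \tag{14}$$

where $C_1$ is a sufficiently large constant that depends only on $s$ and $r$. This condition does not involve the test. For fixed $\kappa$, $L$ and $\Delta$, it allows $\omega$ to be as small as a multiple of $\varepsilon^{s+1}$.

**Theorem 2** *Let $0<\kappa\le\min\{1,\Delta\}$ and $0<\omega\le1/q$, and assume (14). Let $T$ be any convex stopping test with $N(T,\Delta+\kappa)<\infty$. On every problem of $\mathcal P_s(L,\Delta)$, Algorithm 1 returns a point that passes $T_{2\kappa}$ and satisfies $F(x)\le F(x^0)$, after at most*

$$C\,\frac\Delta\kappa\,N(T,\Delta+\kappa)$$

*evaluations. The constant $C$ depends only on $s$, $r$ and $q$.*

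*Proof.* By Hölder's inequality, the path of Lemma 2 satisfies

$$1+\sum_i\|w^i\|_\infty^{1/(s+1)}\le1+\Big(\frac{9\Delta}{\kappa^2}\Big)^{s/(s+1)}\Big(\frac{(r+1)\Delta}{\kappa\omega}\Big)^{1/(s+1)}\le\frac{(r+10)\Delta}{\kappa^2\omega^{1/(s+1)}}.$$

So (14), with $C_1=(r+10)C_0$, implies (11). Lemmas 2 and 3 then give

$$\text{an }M\text{-chain exists}\quad\Longrightarrow\quad\kappa E(M)\le C\,N(T,\Delta+\kappa). \tag{15}$$

Condition (14) also gives $\varepsilon L^{-1/(s+1)}\le\kappa$. Hence $\kappa E(1)\ge1$, and Lemma 1 applies.

A run with $M>1$ takes place only after the run with $M/2$ has failed. By Lemma 1 and (15), and by (2) for the first run, every run satisfies $E(M)\le C\,N(T,\Delta+\kappa)/\kappa$. Thus there are finitely many runs, and the last one does not fail. The bounds $C\Delta E(M)$ on their costs form a geometric progression with ratio $2^{1/s}$. Summing them proves the result. $\square$

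In this sense, no other method, whether based on inexact restoration, on augmented Lagrangians or on randomization, has a substantially better worst-case cost for any convex test. The following theorem identifies that cost.

**Theorem 3** *Let $T$ be a convex stopping test, $0<\kappa\le\min\{1,\Delta\}$ and $0\le\omega\le1/q$.*

1. *If $\kappa E(1)\ge1$, then*
$$N(T_{2\kappa},\Delta)\le C\,\Delta\,\big(L\,\mathfrak m(T,\Delta)\big)^{1/s}\varepsilon^{-(s+1)/s},$$
*and Algorithm 1 attains this bound.*
2. *If (14) holds, then*
$$N(T,\Delta+\kappa)\ge C^{-1}\kappa\,\big(L\,\mathfrak m(T_\kappa,\Delta)\big)^{1/s}\varepsilon^{-(s+1)/s}.$$

*Proof.* By Lemmas 1 and 2, a failed run has $M\le\mathfrak m(T,\Delta)$. So all runs have $M\le2\mathfrak m(T,\Delta)$, and summing their costs gives the first bound.

If $\mathfrak m(T_\kappa,\Delta)\le2$, the second bound follows from (2). Otherwise take any $M\ge1$ with $2M<\mathfrak m(T_\kappa,\Delta)$, and an escape path of $T_\kappa$ with parameters $(2M,0,\Delta)$. Subdivide its edges finely and stop at the first subdivision point with $u\notin U$. By (5), the result is an $M$-chain. Apply (15) and let $2M$ increase to $\mathfrak m(T_\kappa,\Delta)$. $\square$

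Chains do not depend on $s$. This limits what higher smoothness and randomization can achieve together.

**Corollary 1** *Assume the hypotheses of Theorem 2 for some order $s$, and let $N=N(T,\Delta+\kappa)$ be the cost for that order. If $\varepsilon^2\le\kappa L$, then Algorithm 1 with first-order models passes $T_{2\kappa}$ on every problem of $\mathcal P_1(L,\Delta)$ within $C\Delta\,\varepsilon^{s-1}(N/\kappa)^s$ evaluations.*

*Proof.* By Lemma 1 with order $1$, each run costs at most $C\Delta LM/\varepsilon^2$, and each failed run produces a chain. By (15) and (2) with order $s$, every run has $LM\le C\varepsilon^{s+1}(N/\kappa)^s$. Summing over the runs gives the bound. $\square$

For explicit tests the losses due to the relaxation can disappear. We illustrate this with a scale of refinements of MAGP. For $1<a<\infty$, let $T^a$ be the test (3) with the additional requirements

$$|\nu_j|\,\delta_j(u)^a\le\varepsilon,\qquad j=1,\dots,q.$$

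Let $T^\infty$ be (3) itself. For $s=1$ and $a\ge2$ the order found below is $\varepsilon^{-3}$, which appears as an upper bound for related tests in [4, 7].

**Theorem 4** *Fix $s,r,m,p,L,\Delta$ and $a\in(1,\infty]$, and let $\beta=\max\{1,1/(a-1)\}$. For small $\varepsilon$, the cost $N(T^a,\Delta)$ lies between two positive constant multiples of $\varepsilon^{-(s+1+\beta)/s}$. In particular, every exponent at least $(s+2)/s$ is the optimal exponent of a refinement of MAGP.*

*Proof.* For the upper bound we may assume that $a\le2$, since the tests become weaker as $a$ grows when $\varepsilon\le1$. Let $T'$ be $T^a$ with $\varepsilon/8$ in place of $\varepsilon$ in the bounds on $\nu$. Take $\omega=0$ and $\kappa=\varepsilon/8$, so that $\kappa E(1)\ge1$ for small $\varepsilon$.

In the definition of $T'_{2\kappa}$, signs are preserved, $|\hat\nu_j|\le2|\nu_j|$ and $|\nu_j|\,|u_j-u_j'|\le\varepsilon/4$. Hence $\hat\nu_j(-u_j)_+\le\varepsilon$ for $j>m$. If $\delta_j(u)\le2\delta_j(u')$, then $|\hat\nu_j|\delta_j(u)^a\le2^{a+1}\varepsilon/8\le\varepsilon$. Otherwise $\delta_j(u)\le2|u_j-u_j'|$, and $|\hat\nu_j|\delta_j(u)^a\le|\hat\nu_j|\delta_j(u)\le\varepsilon$. These inequalities are preserved by closed convex hulls, so a point that passes $T'_{2\kappa}$ passes $T^a$.

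Consider an escape path of $T'$ with parameters $(M,0,\Delta)$ and $M>1$, and let

$$\bar\delta=\min\big\{\varepsilon,\ (\varepsilon/(8(M-1)))^{1/a}\big\}.$$

Let $\delta_j$ be the first violation to reach $\bar\delta$. Consider the part of the path between the preceding zero of $\delta_j$ and that point. On this part, the multiplier with $\theta=e_1$, $\nu_j=\pm(M-1)$ of the sign of $u_j$, and all other components zero is admissible. So $z_1$ decreases there by at least $(M-1)\bar\delta$, and this number is at most $\Delta$. It follows that $\mathfrak m(T',\Delta)=O(\varepsilon^{-\beta})$, and Theorem 3 gives the upper bound.

For the lower bound take $\kappa=\min\{1,\Delta/3\}$, $M=M_0\varepsilon^{-\beta}$ with a small constant $M_0\in(0,\kappa)$, and $\alpha=\kappa/(2M)$. We build a path from the origin. The coordinate $u_1$ takes the values $0,2\alpha,4\alpha,8\alpha,\dots$ until it exceeds $\varepsilon$, and the other $u_j$ stay at zero.

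On the first edge we lower every $z_l$ by $2\alpha M=\kappa$. If $\beta=1$, this edge already leaves $U$. Otherwise, on the edge where $u_1$ goes from $t\ge2\alpha$ to $2t$, we lower every $z_l$ by $2^a\varepsilon t^{1-a}$. This suffices for property 2 of Definition 3, because within distance $\alpha$ of that edge the admissible multipliers have $|\nu_1|\le\varepsilon(2/t)^a$. These decreases add up to at most

$$\frac{2^a}{1-2^{1-a}}\Big(\frac{M_0}\kappa\Big)^{a-1},$$

which is at most $\kappa$ if $M_0$ is small.

We have obtained an escape path with parameters $(M,\alpha,2\kappa)$ and $O(\log(1/\varepsilon))$ edges of bounded length. So (11) holds for small $\varepsilon$, and Lemma 3 gives

$$N(T^a,\Delta)\ge N(T^a,3\kappa)\ge C^{-1}\kappa E(M).\qquad\square$$
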